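# Projectional Coderivatives and the Validity of the Sum Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known sum rules for the projectional coderivative $D^*_X$ estimate it by ordinary coderivatives of the summands. We determine the sets $X\subset\mathbb R^n$ on which the rule $D^*_X(S_1+S_2)\subset D^*_XS_1+D^*_XS_2$ itself is valid. Let $X$ be closed and Clarke regular; regularity is equivalent to constants having zero projectional coderivative. For Lipschitz-like set-valued summands, the rule holds throughout $X$ if and only if all tangent cones are linear subspaces, and it fails at every point where the tangent cone is not a subspace. For single-valued Lipschitz summands, it holds throughout $X$ if and only if every tangent cone is a subspace or a ray. For graphically regular summands, one of them Lipschitz-like, no further condition on $X$ is needed. Among subsmooth sets, the rule for general summands characterizes smooth manifolds. We also give a corrected rule valid on every regular set.

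**Keywords:** Projectional coderivatives, sum rule, Clarke regularity, tangent cones, smooth manifolds

**MSC Classification:** 49J52, 49J53, 90C31

## 1 Introduction

Coderivatives are useful in stability analysis for two reasons. They characterize the Lipschitz-like property through the Mordukhovich criterion, and they have a calculus in which the coderivative of a compound mapping is estimated by the coderivatives of its parts [1, 2].

For perturbations confined to a set $X$, Meng, Li, Yao and Yang [3] introduced the projectional coderivative $D^*_X$ and extended the criterion to closed convex sets. It was applied to parametric systems in [4]. Yao, Meng, Li and Yang [5] then extended the criterion to smooth manifolds and developed chain and sum rules. The right-hand sides of their sum rules [5, Theorems 6.1 and 6.2] are built from the ordinary coderivatives of $S_i$ or $S_i|_X$. Thus knowing $D^*_XS_1$ and $D^*_XS_2$ does not yet give an estimate of $D^*_X(S_1+S_2)$.

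Later work obtained rules of the classical form by changing the construction. Mordukhovich, Wu and Yang [6] and Qin, Thinh and Yao [7, 8] intersect normals with tangent or feasible directions instead of projecting them. It is remarked in [8] that some formulas of [5] differ in form from their classical counterparts. To our knowledge, it has not been determined whether this difference is unavoidable.

We therefore ask: *for which sets $X$ does $D^*_X$ obey the sum rule in its own terms?* We require constants to have zero derivative, which amounts to Clarke regularity of $X$. The answer then depends on the summands.

| Summands | Sets on which the rule holds at every point |
|---|---|
| Graphically regular, one of them Lipschitz-like | All regular sets |
| Single-valued and locally Lipschitz | Exactly those whose tangent cones are subspaces or rays |
| Set-valued, one of them Lipschitz-like | Exactly those whose tangent cones are subspaces |

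In particular, the set-valued rule fails at every relative boundary point of every closed convex set, although these are the points for which $D^*_X$ was designed. The first line of the table rests on a splitting property of projections onto arbitrary closed convex cones. The necessity statements rest on a structural fact: a regular set with a nonlinear tangent cone has a point at which it behaves like a half-space. Neither convexity nor a stratification of $X$ is assumed.

Section 2 fixes the notation and states the rule. Section 3 proves the positive results and the corrected rule. Section 4 studies tangent cones of regular sets, and Section 5 gives the characterizations.

## 2 Preliminaries

We use the notation of [2]. Throughout, $X\subset\mathbb R^n$ is closed, $\delta_X$ is its indicator function and $\mathbb B$ is the closed unit ball. The tangent cone, the regular normal cone and the limiting normal cone are $T_X$, $\widehat N_X$ and $N_X$. The corresponding subdifferentials are $\widehat\partial$ and $\partial$. We abbreviate
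$$P_x:={\rm proj}_{T_X(x)}.$$

### 2.1 Cones and regular sets

The set $X$ is *regular* at $x$ if $N_X(x)=\widehat N_X(x)$. It is regular *around* $x$ if this holds at all nearby points of $X$. Three facts will be used repeatedly.

**(R1)** If $X$ is regular at $x$, then $T_X(x)$ and $N_X(x)$ are mutually polar convex cones. Moreover, $d(h,T_X(x'))\to0$ as $x'\to x$ in $X$, for every $h\in T_X(x)$ [2, Corollaries 6.29 and 6.30].

**(R2)** Let $T$ be a closed convex cone with polar $N$, and let $P={\rm proj}_T$. Then $t=Pv$ if and only if $t\in T$, $v-t\in N$ and $\langle t,v-t\rangle=0$ [2, 12.22]. The mapping $P$ is nonexpansive and $\|Pv\|=d(v,N)$. Hence $\|P(v+w)\|\le\|Pv\|$ for $w\in N$. Also, $P(v+w)=Pv$ for $w\perp T$.

**(R3)** Let $X$ be regular at $x$ and at points $x_k\to x$ whose tangent cones are subspaces. Put $V={\rm span}\,T_X(x)$. Then $P_{x_k}v\to v$ uniformly on bounded subsets of $V$, and every limit of vectors $w_k\in N_X(x_k)$ lies in $V^\perp$. This follows from (R1), since $P_{x_k}$ is linear with kernel $N_X(x_k)$.

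A set $X$ that is regular around $\bar x$ is *subsmooth* at $\bar x$ [9] if, for every $\eta>0$,
$$\langle w,x'-x\rangle\le\eta\|w\|\,\|x'-x\|\qquad\text{for all }x,x'\in X\text{ near }\bar x,\ w\in N_X(x).\tag{1}$$
By polarity, (1) says that $d(x'-x,T_X(x))\le\eta\|x'-x\|$. Convex sets, smooth ($\mathcal C^1$) manifolds and prox-regular sets are subsmooth.

### 2.2 Projectional coderivatives and the sum rule

For $S:\mathbb R^n\rightrightarrows\mathbb R^m$, the restriction $S|_X$ has graph ${\rm gph}\,S\cap(X\times\mathbb R^m)$. As usual, $v\in D^*S|_X(x\mid u)(y)$ means $(v,-y)\in N_{{\rm gph}\,S|_X}(x,u)$. We omit $u$ for single-valued mappings.

**Definition 2.1** ([3]). We write $t\in D^*_XS(\bar x\mid\bar u)(y)$ if there are $(x_k,u_k)\to(\bar x,\bar u)$ in ${\rm gph}\,S|_X$, $y_k\to y$ and $t_k\to t$ such that
$$t_k\in P_{x_k}D^*S|_X(x_k\mid u_k)(y_k).$$

The mapping $S$ is *Lipschitz-like relative to $X$* at $\bar x$ for $\bar u$ if there are $\kappa\ge0$ and a neighborhood $W$ of $\bar u$ such that
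$$S(x')\cap W\subset S(x)+\kappa\|x'-x\|\mathbb B\qquad\text{for all }x,x'\in X\text{ near }\bar x.\tag{2}$$
It is *Lipschitz continuous* if this holds with $W=\mathbb R^m$ for all $x,x'\in\mathbb R^n$.

Part (b) below follows the necessity argument in [3].

**Proposition 2.1.**

**(a)** Let $O$ be open. Constant single-valued mappings have zero projectional coderivative throughout $X\cap O$ if and only if $X$ is regular at every point of $X\cap O$.

**(b)** If $X$ is regular around $\bar x$ and (2) holds, then $D^*_XS(\bar x\mid\bar u)(0)=\{0\}$.

*Proof.* For a constant mapping, the coderivative of the restriction has the value $N_X(x)$. We have $P_xN_X(x)=\{0\}$ exactly when $N_X(x)$ lies in the polar of $T_X(x)$. This proves (a).

For (b), let $(x,u)\in{\rm gph}\,S|_X$ be near $(\bar x,\bar u)$ and let $h\in T_X(x)$. By (2), some $(h,q)$ with $\|q\|\le\kappa\|h\|$ is tangent to the graph. Thus each regular normal $(v,-y)$ satisfies $\langle v,h\rangle\le\kappa\|y\|\|h\|$. By (R1), this inequality passes to limiting normals. Taking $h=P_xv$ gives $\|P_xv\|\le\kappa\|y\|$. ∎

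From now on, $S=S_1+S_2$, the sets $G_i:={\rm gph}\,S_i|_X$ are closed, and $(\bar x,\bar u)\in{\rm gph}\,S|_X$. Put
$$\Xi(x,u):=\{(u_1,u_2)\mid u_i\in S_i|_X(x),\ u_1+u_2=u\}.$$
By *the sum rule* we mean the inclusion
$$D^*_XS(\bar x\mid\bar u)(y)\subset\bigcup_{(\bar u_1,\bar u_2)\in\Xi(\bar x,\bar u)}\big[D^*_XS_1(\bar x\mid\bar u_1)(y)+D^*_XS_2(\bar x\mid\bar u_2)(y)\big]\quad\forall y.\tag{3}$$
We consider the following conditions. The last two are required for every $(\bar u_1,\bar u_2)\in\Xi(\bar x,\bar u)$.

- **(B)** $\Xi$ is locally bounded at $(\bar x,\bar u)$.
- **(L)** $S_2$ is Lipschitz-like relative to $X$ at $\bar x$ for $\bar u_2$.
- **(Q)** $D^*_XS_1(\bar x\mid\bar u_1)(0)\cap\big(-D^*_XS_2(\bar x\mid\bar u_2)(0)\big)=\{0\}$.

On regular sets, (L) implies (Q) by Proposition 2.1. For $X=\mathbb R^n$, conditions (B) and (Q) give (3) by [2, Theorem 10.41]. This is already false for a half-plane.

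**Example 2.1.** Let $X=\mathbb R\times\mathbb R_+$, $f(x)=\max\{0,x_2-|x_1|\}$ and $g(x)=-2x_2$. Then
$$D^*_Xf(0)(1)=\{(s,|s|)\mid |s|\le1\},\qquad D^*_Xg(0)(1)=\{(0,0),(0,-2)\}.$$
The vector $(1,-1)$ is a gradient of $f+g$ at interior points arbitrarily close to $0$. Its projection $(1,0)$ therefore belongs to $D^*_X(f+g)(0)(1)$, but not to the sum of the two sets above. The proof of Theorem 5.4 gives the computation for general $X$.

## 3 Sum rules relative to regular sets

We first decompose the coderivative of $S|_X$ and then examine the effect of projecting. The following assumption covers the two situations of interest.

**(A)** $X$ is regular around $\bar x$ and (B) holds. In addition, either (L) holds, or (Q) holds and $X$ is subsmooth at $\bar x$.

The classical sum rule cannot simply be applied to the restrictions. Each $D^*S_i|_X(\bar x\mid\bar u_i)(0)$ contains $N_X(\bar x)$, so the classical qualification fails whenever $N_X(\bar x)$ contains a line. We use the standard penalization argument and bound its multipliers in a different way.

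**Lemma 3.1 (Decomposition).** Assume (A). For all $(x,u)\in{\rm gph}\,S|_X$ near $(\bar x,\bar u)$, every $v\in D^*S|_X(x\mid u)(y)$ can be written as
$$v=v_1+v_2,\qquad v_i\in D^*S_i|_X(x\mid u_i)(y),\qquad (u_1,u_2)\in\Xi(x,u).$$
Under (L), one can also require $\|v_2\|\le2\kappa\|y\|$ for a fixed $\kappa$.

*Proof.* Write the points of $G_1\times G_2$ as $z=(x_1,p_1,x_2,p_2)$. By (B), the set
$$Z=\{(\bar x,\bar u_1,\bar x,\bar u_2)\mid(\bar u_1,\bar u_2)\in\Xi(\bar x,\bar u)\}$$
is compact. We choose an open neighborhood $\mathcal W$ of $Z$ as follows.

Under (L), choose $\mathcal W$ and $\kappa$ so that
$$d(p_2,S_2(x_1))\le\kappa\|x_1-x_2\|\qquad\text{for }z\in\mathcal W\cap(G_1\times G_2).$$
In the other case, choose $\mathcal W$ and $c>0$ so that, for all such $z$,
$$\|t_2\|\le c\big(\|t_1+t_2\|+\|y_1\|+\|y_2\|\big)\quad\text{whenever }t_i\in P_{x_i}D^*S_i|_X(x_i\mid p_i)(y_i).\tag{4}$$
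This is possible, since otherwise division by $\|t_2\|$ and passage to the limit would contradict (Q). Shrink $\mathcal W$ so that $X$ is regular at $x_1,x_2$ and (1) holds there with $\eta=1/(4c+2)$.

For $(x,u)$ near $(\bar x,\bar u)$ and $(u_1,u_2)\in\Xi(x,u)$, the point $z^0=(x,u_1,x,u_2)$ belongs to $\mathcal W$, by (B) and closedness of the $G_i$. Suppose first that $(v,-y)$ is a regular normal to ${\rm gph}\,S|_X$ at $(x,u)$. Put $\ell(z)=\langle v,x_1\rangle-\langle y,p_1+p_2\rangle$ and fix $\varepsilon>0$. For a small $r>0$ and $K=(G_1\times G_2)\cap(z^0+r\mathbb B)$, we have
$$\ell(z-z^0)\le\varepsilon\|z-z^0\|\qquad\text{for }z\in K\text{ with }x_1=x_2.\tag{5}$$
For $\rho>0$, let $z_\rho=(x_1,p_1,x_2,p_2)$ minimize over $K$ the function
$$\Psi_\rho(z)=-\ell(z-z^0)+2\varepsilon\|z-z^0\|+\frac1{2\rho}\|x_1-x_2\|^2.$$
Since $\Psi_\rho(z_\rho)\le0$, each cluster point of $z_\rho$ as $\rho\downarrow0$ satisfies $x_1=x_2$, and then equals $z^0$ by (5). Thus $z_\rho\to z^0$. For small $\rho$, Fermat's rule gives, with $\mu=(x_1-x_2)/\rho$,
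$$(v-\mu,-y)\in N_{G_1}(x_1,p_1)+2\varepsilon\mathbb B,\qquad(\mu,-y)\in N_{G_2}(x_2,p_2)+2\varepsilon\mathbb B.\tag{6}$$

We now bound $\mu$. Under (L), take $p\in S_2(x_1)$ with $\|p-p_2\|\le\kappa\|x_1-x_2\|$. The point $(x_1,p_1,x_1,p)$ lies in $K$ for small $\rho$. Comparing its $\Psi_\rho$-value with that of $z_\rho$ yields
$$\|\mu\|\le2\kappa\|y\|+4(1+\kappa)\varepsilon.$$
In the other case, let $t_i$ be the projection onto $T_X(x_i)$ of the first component of the normal to $G_i$ supplied by (6). By (1) and nonexpansiveness,
$$\|t_2-\mu\|\le2\varepsilon+\eta\|\mu\|,\qquad\|t_1+\mu\|\le\|v\|+2\varepsilon+\eta\|\mu\|.$$
Substituting in (4) and using $(1+2c)\eta=1/2$ gives
$$\|\mu\|\le2c(\|v\|+2\|y\|)+(16c+4)\varepsilon.$$

Let $\rho\downarrow0$ and then $\varepsilon\downarrow0$ in (6), along subsequences. This gives the decomposition for regular normals, with $\|v_2\|\le2\kappa\|y\|$ or $\|v_2\|\le2c(\|v\|+2\|y\|)$, respectively. These uniform bounds and (B) allow one more passage to the limit, which covers all limiting normals. ∎

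**Lemma 3.2 (Reduction to one cone).** Assume (A). Suppose that, for all $(x,u)$ near $(\bar x,\bar u)$, all $(u_1,u_2)\in\Xi(x,u)$ and all $y$, the sets $A_i=D^*S_i|_X(x\mid u_i)(y)$ satisfy
$$P_x(A_1+A_2)\subset{\rm cl}\,P_xA_1+{\rm cl}\,P_xA_2.\tag{7}$$
Then the sum rule (3) holds.

*Proof.* Let $t\in D^*_XS(\bar x\mid\bar u)(y)$, with sequences as in Definition 2.1. Lemma 3.1 and (7) provide $(u_{1k},u_{2k})\in\Xi(x_k,u_k)$ and
$$t_{ik}\in P_{x_k}D^*S_i|_X(x_k\mid u_{ik})(y_k),\qquad t_{1k}+t_{2k}\to t.$$
By (B), we may assume that $(u_{1k},u_{2k})$ converges to an element of $\Xi(\bar x,\bar u)$. If $t_{2k}$ were unbounded, division by $\|t_{2k}\|$ would contradict (Q). Hence both sequences $t_{ik}$ are bounded, and a convergent subsequence gives (3). ∎

Projection onto a convex cone is not additive. The next lemma shows that it can nevertheless be split if each argument may be moved along the polar cone.

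**Lemma 3.3 (Splitting of projections).** Let $T$ be a closed convex cone with polar $N$, and let $P={\rm proj}_T$. Then, for all $a,b\in\mathbb R^n$,
$$P(a+b)\in{\rm cl}\,P(a+N)+{\rm cl}\,P(b+N).$$

*Proof.* We first show that
$$\|P(t'+w')-t'\|^2\le-\langle t',w'\rangle\qquad\text{for }t'\in T,\ w'\in N.\tag{8}$$
Write $t'+w'=p+q$ with $p\in T$, $q\in N$ and $p\perp q$. Then
$$\|p-t'\|^2=\langle p-t',w'-q\rangle=\langle p,w'\rangle+\langle t',q\rangle-\langle t',w'\rangle,$$
which gives (8).

Now put $t=P(a+b)$ and $w=a+b-t$, so that $w\in N$ and $w\perp t$. For $\rho>0$, let $(t_1,t_2)$ minimize
$$\|t_1-a\|^2+\|t_2-b\|^2+\rho^{-1}\|t_1+t_2-t\|^2$$
over $T\times T$, and put $r=t_1+t_2-t$. Comparison with $(t,0)$ shows that $t_1,t_2$ remain bounded and $r\to0$ as $\rho\downarrow0$. The optimality conditions are
$$w_1:=a-t_1-r/\rho\in N\cap t_1^\perp,\qquad w_2:=b-t_2-r/\rho\in N\cap t_2^\perp.$$
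The vectors $a-t_1$ and $b-t_2$ have difference $w_1-w_2$ and sum $w-r$. Therefore
$$a+\tfrac12w_2=t_1+\tfrac12(w_1+w)-\tfrac12r.$$
Moreover,
$$-\langle t_1,w_1+w\rangle=-\langle t_1,w\rangle\le-\langle t_1+t_2,w\rangle=-\langle r,w\rangle.$$
By (8) and nonexpansiveness,
$$d\big(t_1,P(a+N)\big)\le\tfrac12\|r\|+\big(\tfrac12\|r\|\|w\|\big)^{1/2}\to0.$$
The same estimate holds for $t_2$ and $b$. Any cluster point of $(t_1,t_2)$ gives the required splitting. ∎

**Theorem 3.4 (Sum rule).** Under (A), the rule (3) holds in each of the following cases:

**(a)** $T_X(x)$ is a subspace for all $x\in X$ near $\bar x$.

**(b)** $G_i$ is regular around $(\bar x,\bar u_i)$ for $i=1,2$ and all $(\bar u_1,\bar u_2)\in\Xi(\bar x,\bar u)$.

*Proof.* We verify (7). In case (a), $P_x$ is linear. In case (b), by (B), the sets $G_i$ are regular at all the points $(x,u_i)$ in question. Then $N_{G_i}(x,u_i)$ is a convex cone containing $N_X(x)\times\{0\}$. Hence $A_i+N_X(x)\subset A_i$, and Lemma 3.3 applies. ∎

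Case (b) includes $\mathcal C^1$ mappings on any regular set, and graph-convex mappings on convex sets under (B) and (Q). Case (a) includes smooth manifolds of positive codimension, where the qualification of [5, Theorem 6.2] cannot hold because $N_X(\bar x)$ contains a line.

For general summands there is a corrected rule, still expressed entirely in projectional coderivatives. Let $I$ be the identity and put $\Pi:=D^*_XI(\bar x)$. Thus $t\in\Pi(v)$ means that
$$P_{x_k}(v_k+w_k)\to t\quad\text{for some }x_k\to\bar x\text{ in }X,\ v_k\to v,\ w_k\in N_X(x_k).\tag{9}$$
This operator depends only on $X$ and $\bar x$; compare [5, Lemma 3.5]. By (R2), it does not increase norms when $X$ is regular around $\bar x$.

**Theorem 3.5 (Corrected sum rule).** If $X$ is regular around $\bar x$ and (B) and (L) hold, then
$$D^*_XS(\bar x\mid\bar u)(y)\subset\bigcup_{(\bar u_1,\bar u_2)\in\Xi(\bar x,\bar u)}\Pi\big(D^*_XS_1(\bar x\mid\bar u_1)(y)+D^*_XS_2(\bar x\mid\bar u_2)(y)\big).$$

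*Proof.* Let $t_k\to t$ be as in Definition 2.1. By Lemma 3.1, $t_k=P_{x_k}(v_{1k}+v_{2k})$, where $v_{ik}\in D^*S_i|_X(x_k\mid u_{ik})(y_k)$ and $v_{2k}$ is bounded. The vectors $t_{ik}=P_{x_k}v_{ik}$ are bounded, since $\|t_{2k}\|$ and $\|t_{1k}-t_k\|$ are at most $\|v_{2k}\|$. Along a subsequence, they converge to elements of $D^*_XS_i(\bar x\mid\bar u_i)(y)$ for some $(\bar u_1,\bar u_2)\in\Xi(\bar x,\bar u)$. By (R2), $v_{1k}+v_{2k}\in t_{1k}+t_{2k}+N_X(x_k)$. Now apply (9). ∎

## 4 Tangent cones of regular sets

In this section, $O$ is open and $X$ is regular at every point of $X\cap O$. Define
$$E:=\{x\in X\cap O\mid T_X(x)\text{ is not a subspace}\}.$$
For convex $X$, this is the part of the relative boundary in $O$. In general, the dimension of $T_X(x)$ may vary and corners may accumulate. We show that $E$ still contains a point resembling the origin in Example 2.1.

**Proposition 4.1 (Half-space points).** Suppose that $E\ne\emptyset$, and let $d=\max_{x\in E}\dim T_X(x)$. There are $\bar x\in E$, a $d$-dimensional subspace $V$ and a unit vector $e\in V$ such that:

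**(a)** $T_X(\bar x)=\{h\in V\mid\langle e,h\rangle\ge0\}$.

**(b)** $T_E(\bar x)\subset V\cap e^\perp$.

**(c)** $D^*_XI(\bar x)(-2e)\subset\{0,-2e\}$.

Moreover, $E$ is nowhere dense in $X\cap O$.

*Proof.* *Step 1: a closed piece of $E$.* Choose $x_0\in E$ and linearly independent $h_1,\dots,h_d\in T_X(x_0)$. By (R1), $P_xh_i\to h_i$ as $x\to x_0$ in $X$. Hence there are $c>0$ and a closed ball $U\subset O$ centered at $x_0$ such that, for $x\in X\cap U$, the vectors $P_xh_i$ are linearly independent and
$$\sum_i\|P_xh_i-h_i\|\le c,\qquad\sum_i|\langle w,P_xh_i\rangle|\ge3c\|w\|\quad\forall w\in{\rm span}\{P_xh_i\}.$$
Put $h_0=\sum_ih_i$. If $x\in E\cap U$, maximality of $d$ implies that the $P_xh_i$ form a basis of ${\rm span}\,T_X(x)$. Separation within this span gives a unit vector $w\in N_X(x)\cap{\rm span}\,T_X(x)$. As all $\langle w,P_xh_i\rangle$ are nonpositive, we get $\langle w,h_0\rangle\le-2c$. If instead $x\in(X\cap U)\setminus E$, every unit normal satisfies $|\langle w,h_0\rangle|\le c$. Thus
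$$E\cap U=\{x\in X\cap U\mid\exists w\in N_X(x):\ \|w\|=1,\ \langle w,h_0\rangle\le-2c\}.$$
This set is closed because $N_X$ has closed graph. Also, $\dim T_X(x)=d$ on it.

*Step 2: the choice of $\bar x$.* The set $E_0=E\cap{\rm int}\,U$ is nonempty and locally compact. For $q\in\mathbb Q^n$ and positive integers $i,j$, the set
$$F_{q,i,j}=\{x\in E_0\mid\langle q,x'-x\rangle\le\|x'-x\|/i\ \text{ for all }x'\in X,\ \|x'-x\|<1/j\}$$
is closed in $E_0$. By Baire's theorem, some $\bar x\in E_0$ lies on none of the relative boundaries of these sets. Put $T=T_X(\bar x)$ and $V={\rm span}\,T$.

Given $w\in N_X(\bar x)$ and $i$, choose $q\in\mathbb Q^n$ with $\|q-w\|\le1/(2i)$. Since $w$ is a regular normal, $\bar x\in F_{q,i,j}$ for some $j$. All nearby points of $E$ then belong to this set. Consequently,
$$\langle w,x'-x\rangle\le\frac2i\|x'-x\|\qquad\text{for }x\in E,\ x'\in X\text{ near }\bar x.$$
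Here $i$ is arbitrary. Taking $x'=\bar x$ shows that $-T_E(\bar x)\subset T$. Letting $x'\to x$ shows that $\|P_xw\|\le2/i$. Hence
$$T_E(\bar x)\subset T\cap(-T),\qquad P_xw\to0\ \text{ as }x\to\bar x\text{ in }E,\ \text{ for each }w\in N_X(\bar x).\tag{10}$$

*Step 3: the shape of $T$.* Let $h$ be a boundary point of $T$ relative to $V$. Choose a unit vector $w\in V\cap N_X(\bar x)$ with $w\perp h$. Take $s_k\downarrow0$ with $d(\bar x+s_kh,X)=o(s_k)$, and let $x_k=\bar x+s_kh^k$ be a nearest point of $X$ to $\bar x+s_k(h+w)$. Then $\|h+w-h^k\|\le1+o(1)$.

All cluster points of $h^k$ lie in $T$, and $h$ is the unique nearest point of $T$ to $h+w$. Therefore $h^k\to h$. The normals $h+w-h^k\in N_X(x_k)$ tend to $w\in V\setminus\{0\}$. By (R3), $x_k\in E$ for large $k$. Thus $h\in T_E(\bar x)$, and (10) shows that the relative boundary of $T$ lies in $T\cap(-T)$.

Choose a unit vector $e\in V$ with $-e\in N_X(\bar x)$. Then $T\cap(-T)\subset e^\perp$. The connected set $\{h\in V\mid\langle e,h\rangle>0\}$ meets $T$ and misses its relative boundary, so it is contained in $T$. This proves (a), and (b) follows from (10).

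For (c), use (9) with $v_k\to-2e$. Along points $x_k\notin E$, the projections tend to $-2e$ by (R3). Along points $x_k\in E$, they tend to $0$ by (R2) and (10).

Finally, suppose that $E$ were dense in a nonempty set $X\cap O'$, with $O'\subset O$ open. Then $T_E=T_X$ on $E\cap O'$, contrary to (a) and (b) applied to $O'$. ∎

For subsmooth sets, the case $E=\emptyset$ has a familiar meaning. The next auxiliary result is in the spirit of the tangent cone characterizations of manifolds in [10]; see [11] for sets of positive reach.

**Proposition 4.2.** If $E=\emptyset$ and $X$ is subsmooth at $\bar x\in X\cap O$, then $X$ is a smooth manifold around $\bar x$.

*Proof.* Let $\bar x=0$ and $L=T_X(0)$. Regard $X$ as the graph of a mapping $M:L\rightrightarrows L^\perp$. Since $N_X(0)=L^\perp$, the Mordukhovich criterion [2, Theorem 9.40] shows that $M$ is Lipschitz-like at $0$ for $0$.

Choose $r>0$ so small that, at points $x=(p,q)\in X$ with $\|p\|,\|q\|\le r$, the following hold: $\|q\|\le\|p\|$; every $w\in N_X(x)$ satisfies $\|{\rm proj}_Lw\|\le\|w\|/2$; and (1) is valid with $\eta=1/2$.

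For $\|p\|<r$, the set $M(p)\cap r\mathbb B$ is compact and lies in the open ball of radius $r$. Suppose that its diameter is attained at distinct points $q,q'$. Put $x=(p,q)$ and $x'=(p,q')$. Then $x$ locally maximizes $\|\cdot-x'\|^2$ on $X\cap(x+L^\perp)$. Since $N_X(x)\cap L=\{0\}$, the intersection rule [2, Theorem 6.42] gives $w\in N_X(x)$ with $x-x'={\rm proj}_{L^\perp}w$. Hence $\|x-x'\|\ge\sqrt3\|w\|/2$. But $-w\in N_X(x)$, so (1) gives
$$\|x-x'\|^2=\langle-w,x'-x\rangle\le\tfrac12\|w\|\|x-x'\|,$$
a contradiction.

Thus $X$ is locally the graph of a Lipschitz function $\varphi$ defined on a neighborhood of $0$ in $L$. Its tangent cones are subspaces, and hence graphs of linear mappings. So $\varphi$ is differentiable, and (R1) implies that $\nabla\varphi$ is continuous. ∎

## 5 Characterizations of the sum rule

We now show that the assumption in Theorem 3.4(a) is necessary. The first step is to construct mappings for which one value of the projectional coderivative consists of only a vector and its projection. An extra range variable $\xi$ keeps all unwanted normals away from the chosen argument $y$.

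**Lemma 5.1 (Test mappings).** In the setting of Section 4, let $0\in E$ and $V={\rm span}\,T_X(0)$. There is a Lipschitz function $\psi\ge0$ on $\mathbb R^n$, vanishing at $0$ and positive on a sequence $a_j\to0$ in $X$, such that the Lipschitz continuous mappings
$$R_v(x):=\big\{(\xi,\alpha)\in\mathbb R^2\mid\alpha\ge\langle v,x\rangle+\min\{0,\psi(x)-|\xi|\}\big\}$$
satisfy
$$D^*_XR_v(0\mid0)(0,1)=\{v,P_0v\}\qquad\text{for every }v\in V.$$

*Proof.* Since $E$ is nowhere dense, we can choose $a_j\to0$ in $X$ and $r_j\downarrow0$ with $a_j+r_j\mathbb B\subset O\setminus E$. Set
$$\psi(x)=\sup_j\max\{0,r_j-\|x-a_j\|\},\qquad\Omega=\{x\in X\mid\psi(x)>0\}.$$
Then ${\rm cl}\,\Omega\subset O$ and $E\cap{\rm cl}\,\Omega=\{0\}$.

Let $(p,-\beta,-\lambda)$ be a regular normal to ${\rm gph}\,R_v|_X$ at $(x,\xi,\alpha)$, with $|\beta|<\lambda$. Then $-\beta/\lambda$ is a regular subgradient at $\xi$ of the concave function $\min\{0,\psi(x)-|\cdot|\}$. This function has no regular subgradients at its kinks, and its other slopes belong to $\{0,\pm1\}$. Therefore $|\xi|<\psi(x)$, and in particular $x\in\Omega$. Near this point the graph is described by $x\in X$ and $\alpha\ge\langle v,x\rangle$. Hence $p\in\lambda v+N_X(x)$.

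Passing to limiting normals and using (R3), we see that $p\in D^*R_v|_X(x\mid u)(\beta,\lambda)$ with $|\beta|<\lambda$ implies
$$x\in{\rm cl}\,\Omega,\qquad p-\lambda v\perp T_X(x).$$
Thus $P_xp=\lambda P_xv$. By (R3), $P_xv\to v$ as $x\to0$ in ${\rm cl}\,\Omega\setminus\{0\}$. This proves the inclusion "$\subset$".

Conversely, $(v,0,-1)$ is a regular normal at $(a_j,0,\langle v,a_j\rangle)$, and so is a limiting normal at the origin. Projecting at $a_j$ and at $0$ gives $v$ and $P_0v$, respectively. ∎

**Theorem 5.2 (Failure of the sum rule).** Let $X$ be regular around $\bar x$, and suppose that $T=T_X(\bar x)$ is not a subspace. Then (3) fails at $(\bar x,0)$ for some Lipschitz continuous $S_1,S_2:\mathbb R^n\rightrightarrows\mathbb R^4$ satisfying (B). If $T$ is not a half-space of its span, they can be chosen so that (3) fails even after taking the convex hull of its right-hand side.

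*Proof.* Let $\bar x=0$ and $V={\rm span}\,T$. Choose $v$ in the relative interior of $T$ and a nonzero $w\in V\cap N_X(0)$. Scale $w$ so that $v+w\notin T$. Define
$$S_1(x)=R_v(x)\times\{0\},\qquad S_2(x)=\{0\}\times R_w(x),\qquad y=(0,1,0,1).$$
The decomposition of $u$ is given by its coordinates, so (B) holds. By Lemma 5.1, the right-hand side of (3) is $\{v,v+w\}$.

On the other hand, $(v+w,-y)$ is a regular normal to ${\rm gph}\,S|_X$ at each point $(a_j,0,\langle v,a_j\rangle,0,\langle w,a_j\rangle)$. It is therefore a limiting normal at the origin, and
$$P_0(v+w)\in D^*_XS(0\mid0)(y).$$
This vector lies on the relative boundary of $T$, so it differs from both $v$ and $v+w$.

For the last assertion, $L=T\cap(-T)$ has codimension at least two in $V$. Choose $w$ in the relative interior of $V\cap N_X(0)$, so that $T\cap w^\perp=L$. Choose $v$ as above and outside $L+\mathbb Rw$. If $P_0(v+w)=v+sw$ with $s\in[0,1]$, then $s<1$, and (R2) gives $v+sw\in T\cap w^\perp=L$. This contradicts the choice of $v$. ∎

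We can now give the main characterization.

**Theorem 5.3 (Sum rule for set-valued mappings).** Let $X$ be closed and $O$ be open. The following properties are equivalent:

**(a)** At every point of $X\cap O$, constants have zero projectional coderivative, and (3) holds whenever (B) and (L) hold.

**(b)** At every point of $X\cap O$, constants have zero projectional coderivative, and (3) holds whenever $S_1:\mathbb R^n\rightrightarrows\mathbb R^2$ is Lipschitz continuous and $S_2$ is single-valued and affine.

**(c)** At every $x\in X\cap O$, the set $X$ is regular and $T_X(x)$ is a subspace.

If $X$ is regular and subsmooth at every point of $X\cap O$, these are also equivalent to:

**(d)** At every point of $X\cap O$, (3) holds whenever (B) and (Q) hold.

**(e)** $X$ is a smooth manifold around every point of $X\cap O$.

*Proof.* Proposition 2.1 and Theorem 3.4(a) give (c) ⇒ (a), and (a) ⇒ (b) is immediate.

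[(b) ⇒ (c)] Regularity follows from Proposition 2.1. Suppose that $E\ne\emptyset$. Take $\bar x,V,e$ from Proposition 4.1 and translate $\bar x$ to $0$. Let $S_1=R_e$ and $S_2(x)=(0,-2\langle e,x\rangle)$, so that $S=R_{-e}$. For $y=(0,1)$, Lemma 5.1 and Proposition 4.1(c) give
$$0\in D^*_XS(0\mid0)(y),\qquad D^*_XS_1(0\mid0)(y)=\{e\},\qquad D^*_XS_2(0)(y)\subset\{0,-2e\}.$$
This contradicts (3).

In the subsmooth case, Theorem 3.4(a) gives (c) ⇒ (d), and Proposition 2.1 gives (d) ⇒ (a). Proposition 4.2 gives (c) ⇒ (e), whose converse is standard. ∎

Single-valued mappings admit exactly one more type of tangent cone. For locally Lipschitz $F$, we use the scalarization formula [5, Lemma 5.3]
$$D^*F|_X(x)(y)=\partial(\langle y,F\rangle+\delta_X)(x).$$

**Theorem 5.4 (Sum rule for single-valued mappings).** Let $O$ be open and let $X$ be regular at every point of $X\cap O$. The following properties are equivalent:

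**(a)** The rule (3) holds throughout $X\cap O$ for all locally Lipschitz single-valued summands.

**(b)** The rule (3) holds throughout $X\cap O$ for the sum of a real-valued Lipschitz function and an affine function.

**(c)** For every $x\in X\cap O$, the cone $T_X(x)$ is a subspace or a ray.

*Proof.* The implication (a) ⇒ (b) is immediate.

[(c) ⇒ (a)] We verify (7). It suffices to consider $x=0$ with $T_X(0)=\mathbb R_+e$ and $\|e\|=1$. For a locally Lipschitz function $f$, we claim that
$$v\in\partial(f+\delta_X)(0),\ \ \sigma<\langle v,e\rangle\quad\Longrightarrow\quad\exists v'\in\partial(f+\delta_X)(0):\ \langle v',e\rangle=\sigma.\tag{11}$$
This claim implies that $P_0A_i$ contains the segment $[0,P_0v_i]$ for every $v_i\in A_i$. As $P_0v=\max\{0,\langle v,e\rangle\}e$, subadditivity of the positive part then gives (7).

To prove (11), take $x_k\to0$ in $X$ and $v_k\in\widehat\partial(f+\delta_X)(x_k)$ with $v_k\to v$ and $\langle v_k,e\rangle>\sigma$. Choose $C$ larger than $\sup_k\|v_k\|$ and than a local Lipschitz constant of $f$. Let $Q={\rm proj}_{e^\perp}$ and
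$$\phi_k(z)=f(z)-\sigma\langle e,z\rangle+C\|Q(z-x_k)\|.$$
For a small $r>0$, we have $\|z\|\le2\langle e,z\rangle$ on $X\cap r\mathbb B$. For large $k$, let $z_k$ minimize $\phi_k$ over
$$\{z\in X\cap r\mathbb B\mid\langle e,z-x_k\rangle\le0\}.$$
This compact set contains $x_k$ and lies in $2\|x_k\|\mathbb B$, so $z_k\to0$.

If $\langle e,z_k-x_k\rangle<0$, then $z_k$ is a local minimizer of $\phi_k$ on $X$. Otherwise, the choice of $C$ forces $z_k=x_k$. For $z\in X$ with $\langle e,z-x_k\rangle\ge0$, we then have
$$\phi_k(z)-\phi_k(x_k)\ge(\langle v_k,e\rangle-\sigma)\langle e,z-x_k\rangle+(C-\|v_k\|)\|Q(z-x_k)\|-o(\|z-x_k\|),$$
which is nonnegative near $x_k$. So $z_k$ is a local minimizer on $X$ in this case too. By Fermat's rule, $\partial(f+\delta_X)(z_k)$ meets the compact set $\sigma e+C(\mathbb B\cap e^\perp)$. Passing to the limit proves (11), and Lemma 3.2 gives (a).

[(b) ⇒ (c)] Suppose that (c) fails. Then $d\ge2$ in Proposition 4.1. Take $\bar x=0$, $V$ and $e$ from that proposition, and put $L=V\cap e^\perp\ne\{0\}$. Define
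$$f(x)=\max\{0,\langle e,x\rangle-\|{\rm proj}_Lx\|\},\qquad g(x)=-2\langle e,x\rangle,$$
$$K=\{\lambda(e+l)\mid0\le\lambda\le1,\ l\in L,\ \|l\|=1\}.$$
The function $f$ is the minimum of the convex functions $\max\{0,\langle e+l,\cdot\rangle\}$ over unit vectors $l\in L$. A regular subgradient of $f$ is a subgradient of each function attaining this minimum. Since $K$ is compact, $\partial f(x)\subset K$ for all $x$.

We show that $D^*_Xf(0)(1)\subset K$ by considering $v\in\partial(f+\delta_X)(x)$ for $x$ near $0$.

1. If $x\notin E$, then $v\in K+N_X(x)$. By (R3), all cluster points of $P_xv$ as $x\to0$ lie in $K$.
2. If $x\in E\setminus\{0\}$, then $f$ vanishes near $x$ by Proposition 4.1(b). Thus $v\in N_X(x)$ and $P_xv=0$.
3. If $x=0$, then $v$ is a limit of regular subgradients at points of the first type, of the second type, or at $0$. The first type gives $v\in K+V^\perp$, so $P_0v\in K$. The second gives $v\in N_X(0)$. A regular subgradient at $0$ satisfies $\langle v,h\rangle\le f(h)$ on $T_X(0)$. Since $f$ vanishes on $L$ and at $e+l$ for unit $l\in L$, this also gives $v\in N_X(0)$.

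Now fix a unit vector $l\in L$ and approach $0$ within $X$ in the tangent direction $2e-l$. The function $f$ is smooth near these points, and its gradients tend to $e+l$. Hence $l-e\in\partial(f+g+\delta_X)(0)$ and
$$l=P_0(l-e)\in D^*_X(f+g)(0)(1).$$
By Proposition 4.1(c), the right-hand side of (3) lies in $K+\{0,-2e\}$. The only elements of this set with $L$-component $l$ are $l+e$ and $l-e$. Thus (3) fails. ∎

For a convex set, all tangent cones have the dimension of the set, and they are subspaces exactly at relative interior points. Theorems 3.4, 5.2 and 5.4 therefore give the following.

**Corollary 5.5 (Convex sets).** Let $X$ be nonempty, closed and convex.

**(a)** The sum rule holds at $\bar x$ for all summands satisfying (B) and (Q) if and only if $\bar x$ is a relative interior point of $X$.

**(b)** It holds at every point for graph-convex summands satisfying (B) and (Q).

**(c)** It holds at every point for all locally Lipschitz single-valued summands if and only if $X$ is affine or $\dim X\le1$.

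Two examples separate the classes of sets obtained above.

**Example 5.1.** The surface $X=\{x\in\mathbb R^3\mid x_1\ge0,\ x_2^2+x_3^2=x_1^4\}$ is smooth away from the origin, where its tangent cone is $\mathbb R_+(1,0,0)$. Limits of normals at the smooth points are orthogonal to this ray, so $X$ is regular. The sum rule holds everywhere for single-valued Lipschitz mappings, but fails at the origin for set-valued ones.

**Example 5.2.** The union $X$ of the parabolas $x_2=\pm x_1^2$ is a standard regular set that is not subsmooth; see [12, Example 3.7]. All its tangent cones are lines, so the sum rule holds under (B) and (L), although $X$ is not a manifold. Let $S_i(x)=\{0\}$ on the $i$th parabola and $S_i(x)=\emptyset$ elsewhere. Then $D^*_XS_i(0\mid0)(y)=\{0\}$, so (Q) holds. However, ${\rm gph}\,S$ is a single point and $D^*_XS(0\mid0)(y)=\mathbb R\times\{0\}$. Thus subsmoothness cannot be omitted from (A) or from the last part of Theorem 5.3.

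## 6 Conclusions

For Lipschitzian summands, the validity of the sum rule throughout a regular set is decided by its tangent cones. They must be subspaces for set-valued mappings, and subspaces or rays for single-valued ones. On all other regular sets the rule survives for graphically regular summands, and it holds in general after applying the operator $D^*_XI(\bar x)$.

Two finer questions are not settled here. When (Q) replaces the Lipschitz-like assumption, our characterization covers only subsmooth sets. We have also not decided the rule at an individual point whose tangent cone is a subspace but which is a limit of points with nonlinear tangent cones.
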